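\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sJ}{\mathsf{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Masked Self-Supervised Regression at Any Mask Ratio:\\ A Risk Formula with the Optimal Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

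\begin{abstract}
Masked self-supervised regression fits a $d\times d$ matrix that predicts the hidden coordinates of a sequence from the visible ones. Wortsman, Gerace, Loureiro and Lu computed its limiting risk when coordinates are hidden one at a time and the sample size $n$ is proportional to $d$. We strengthen their theorem in two ways. First, we allow any mask ratio and any number of masks per sample. For a general covariance, the generalization and training errors are determined by two scalar equations. Second, we bound the expected error of these formulas by $C/\sqrt{nd}$, uniformly in the number of masks and under four moments only, and we prove a matching lower bound. In the proportional regime this rate is $1/n$, although the risk of a single coordinate can fluctuate at scale $n^{-1/2}$. As applications, we locate the interpolation peak, and we show that heavy masking can improve on optimally regularized one-coordinate masking only if the coordinates have unequal variances.
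\end{abstract}

\section{Introduction}

Masked pretraining hides part of each training sequence and asks a model to restore it. The hidden part is usually large: about $15\%$ of the tokens in BERT \citep{devlin} and $75\%$ of the patches in masked autoencoders \citep{he}. Each sequence is also shown several times, under different masks.

\citet{WGLL} analyzed a linear version of this task, self-supervised ridge regression (SSR). Each of the $d$ coordinates is regressed on all the others, and the $d$ solutions form a matrix $\hat A$. Their Theorem~1 concerns data $\Sigma^{1/2}z$, where $z$ has independent entries with $4+\varepsilon$ moments. It states that the risk of $\hat A$ approaches an explicit function of $\Sigma$ in probability when $n$ and $d$ grow proportionally. Only one coordinate is hidden at a time, and no rate is given. This leaves two questions. \emph{What is the risk when a positive fraction of the sequence is hidden, with a given number of masks per sample? How accurate is such a formula at finite size?}

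This paper answers both for masks drawn independently across coordinates. \textbf{The contributions} are as follows.
\begin{itemize}
\item \textbf{A risk formula for general masks.} Theorems~\ref{thm:risk} and~\ref{thm:train} give the generalization and training errors for any number of masks per sample. The masks of one sample may have different ratios and may depend on each other. The formula of \citet{WGLL} is the simplest case.
\item \textbf{The optimal rate.} The formulas hold up to $O((nd)^{-1/2})$ in $L^1$ under bounded fourth moments. No deterministic approximation achieves a better order (Theorem~\ref{thm:lower}). For one-coordinate masks, the upper bound does not require independent entries (Theorem~\ref{thm:dep}).
\item \textbf{The effect of heavy masking.} With $K$ independent masks of ratio $p$, the interpolation peak moves to $nKp=d$. On standardized data, every scheme is dominated by one-coordinate masks with a tuned ridge. With unequal variances, heavy masking can be strictly better.
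\end{itemize}

\paragraph{Further Related Works:}
The risk of a single ridge regression is understood both asymptotically \citep{DW,HMRT} and at finite size \citep{CM,MS}. Averaging such results over the $d$ targets cannot give the rate $1/n$ (Remark~\ref{rem:single}). That rate is classical for normalized traces of \emph{one} resolvent \citep{BS}, and such traces are also controlled for dependent coordinates \citep{BZ,LC,chouard,FMPW}. With general masks, however, every target has its own resolvent. The main technical step here is to show that the fluctuations of these $d$ resolvents cancel on average.

\citet{DWK} study ridgeless regression of one target with one mask per sample, and give explicit risks for isotropic and spiked covariances. The protocol with $K$ fixed masks per sample is studied by \citet{MBZ}. They derive replica predictions for an autoencoder with one hidden unit, and prove that masking can outperform PCA under heterogeneous noise. \citet{MHD,MDH} prove quantitative deterministic equivalents under data augmentation, for precision matrix estimation and for random feature regression. The closed form of the one-coordinate estimator appears in \citet{steck19}, and the diagonal penalty created by averaging over all masks in \citet{steck20}.

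Three devices in the proofs are borrowed. The leave-one-out expansion combined with a contraction argument follows \citet{LC}. Obtaining products of two resolvents by differentiation is standard, see \citet{DW}. The lower bound uses the perturbation method of \citet{chatterjee}.

\paragraph{Notation:}
Samples are indexed by $i\in[n]$, coordinates by $k,l\in[d]$, and masked views by $a,b\in[K]$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\le$ between vectors or matrices is entrywise, $\preceq$ is the semidefinite order, and $\circ$ is the entrywise product.

\section{Setting}

Let $x_1,\dots,x_n\in\RR^d$ be independent with $\EE x_ix_i^\top=\Sigma\ne0$, and let $\Delta=\diag(\Sigma)$. Each sample is shown in $K$ views.

A \emph{scheme} is the law of a pair $(\omega,m)\in\RR^K\times\RR^K$ with $\EE\|\omega\|^2=1$ and $\EE m(a)=1$ for all $a$. Each entry $x_{ik}$ receives an independent copy $(\omega_{ik},m_{ik})$, called its \emph{pattern}, independently of the data. In view $a$, the entry has weight $\omega_{ik}(a)^2$ as a target and is multiplied by $m_{ik}(a)$ as an input. The training error and the estimator are
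\begin{align}
\hat L_n(A)&=\frac1{nd}\sum_{i,k,a}\omega_{ik}(a)^2\Big(x_{ik}-\sum_{l\ne k}A_{lk}\,m_{il}(a)\,x_{il}\Big)^2,\\
\hat A&=[\hat a_1,\dots,\hat a_d]=\argmin_{\diag(A)=0}\ \hat L_n(A)+\frac\lambda d\|A\|_F^2 .
\end{align}

The choice $K=1$, $\omega=m=1$ is exactly the estimator of \citet{WGLL}. We call it the \emph{one-coordinate scheme}. To describe larger masks, let a random $\xi\in\{0,1\}^K$ record the views in which a coordinate is hidden, let $p_a=\EE\xi(a)<1$, and put
\[
\omega(a)=\sqrt{w_a}\,\xi(a),\qquad m(a)=\frac{1-\xi(a)}{1-p_a},\qquad\text{where }\sum_aw_ap_a=1.
\]
Then $\hat L_n$ is the usual loss for predicting the hidden entries from the visible ones. The factor $(1-p_a)^{-1}$ keeps the inputs unbiased. If all ratios are equal, it can be absorbed into $A$ and $\lambda$.

We track the pair $R(A)=(R_1(A),R_2(A))^\top$, where
\begin{equation}
R_1(A)=\frac1d\Tr\big((I-A)^\top\Sigma(I-A)\big),\qquad R_2(A)=\frac1d\Tr(A^\top\Delta A).
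\end{equation}
The first entry is the generalization error $L(A)=d^{-1}\EE\|x-A^\top x\|^2$. If the test inputs are also masked at ratio $p$ and rescaled, the generalization error is $R_1(A)+\frac p{1-p}R_2(A)$.

All the theorems assume, for some constant $C_0\ge1$, that
\begin{equation}\label{eq:standing}
d\le C_0n,\qquad C_0^{-1}\le\lambda\le C_0,\qquad\|\Sigma\|\le C_0,\qquad\|\omega\|_2,\ \|m\|_\infty\le C_0\ \text{ a.s.}
\end{equation}
There is no restriction on $K$. The data satisfy one of two conditions.
\begin{itemize}
\item[(I)] $x_i=\Sigma^{1/2}z_i$, where the entries of $z_i$ are independent, with mean $0$, variance $1$ and fourth moment at most $C_0$.
\item[(Q)] $\Var(x_i^\top Ax_i)\le C_0\|A\|_F^2$ for every real symmetric $A$.
\end{itemize}
Condition (I) implies (Q) with a larger constant, by \eqref{eq:covformula} below.

\section{Main Results}

We begin with an expression for the estimator. Let $D_{ik}^a$ be the diagonal matrix with entry $m_{il}(a)$ at each position $l\ne k$ and entry $1$ at position $k$. Define
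\begin{equation}\label{eq:V}
V_{ik}=\big[\omega_{ik}(a)D_{ik}^ax_i\big]_{a\in[K]}\in\RR^{d\times K},\qquad\hat\Sigma_k=\frac1n\sum_iV_{ik}V_{ik}^\top .
\end{equation}
The vector $e_k-\hat a_k$ minimizes $u^\top(\hat\Sigma_k+\lambda I)u$ subject to $u_k=1$. Therefore
\begin{equation}\label{eq:explicit}
\hat a_k=e_k-\frac{Q_ke_k}{(Q_k)_{kk}},\qquad Q_k=(\hat\Sigma_k+\lambda I)^{-1},
\end{equation}
and the minimum equals $1/(Q_k)_{kk}$. In the one-coordinate scheme all the $Q_k$ coincide. In general they differ, because each target is hidden in its own set of views.

\subsection{The Generalization and Training Errors}

Let $N=\Cov(m)$, $B_1=\omega\omega^\top$ and $B_2=(\omega\omega^\top)\circ N$. Write $s\cdot B=s_1B_1+s_2B_2$. The scheme enters the risk only through the function
\begin{equation}
\psi(s)=\EE\log\det(I_K+s\cdot B),\qquad s\in[0,\infty)^2 .
\end{equation}
With $S_1=\Sigma$ and $S_2=\Delta$, define
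\begin{equation}
\begin{aligned}
g(s)&=\nabla\psi(s),& M(s)&=\big(\lambda I+g_1(s)\Sigma+g_2(s)\Delta\big)^{-1},\\
\sJ(s)&=-\nabla^2\psi(s),\qquad&\sD(s)_{jj'}&=\tfrac1n\Tr\big(S_jM(s)S_{j'}M(s)\big).
\end{aligned}
\end{equation}
Both $\sJ$ and $\sD$ are symmetric $2\times2$ matrices.

\begin{lemma}\label{lem:fp}
For every $\lambda>0$, the equations
\begin{equation}\label{eq:fp}
s_1=\tfrac1n\Tr\big(\Sigma M(s)\big),\qquad s_2=\tfrac1n\Tr\big(\Delta M(s)\big)
\end{equation}
have a unique solution $s_\star\in[0,\infty)^2$. At this solution, $\sD\sJ$ has nonnegative entries and spectral radius less than one.
\end{lemma}

The proof is in Appendix~\ref{app:prelim}. A star will denote evaluation at $s_\star$. Define
\begin{equation}\label{eq:formula}
\bar A=I-M_\star[\diag(M_\star)]^{-1},\qquad\bar R=(I_2-\sD_\star\sJ_\star)^{-1}R(\bar A),\qquad\bar L=\bar R_1 .
\end{equation}
The matrix $\bar A$ is a population predictor with two penalties, one isotropic and one weighted by the variances. The factor $(I_2-\sD_\star\sJ_\star)^{-1}$ accounts for the estimation noise.

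\begin{theorem}[Generalization error]\label{thm:risk}
Assume \eqref{eq:standing} and (I). There is a constant $C$, depending only on $C_0$, such that for all $n,d,K$ and every scheme,
\[
\EE\,\|R(\hat A)-\bar R\|\le\frac C{\sqrt{nd}} .
\]
In particular, $\EE|L(\hat A)-\bar L|\le C/\sqrt{nd}$.
\end{theorem}

\begin{remark}\label{rem:recover}
In the one-coordinate scheme, $\psi(s)=\log(1+s_1)$, so $g=((1+s_1)^{-1},0)$ and $\sJ=\diag(g_1^2,0)$. Put $\kappa=\lambda/g_1$ and $\mathrm{df}_j(\kappa)=\Tr(\Sigma^j(\Sigma+\kappa I)^{-j})$. Then $M_\star=(\kappa/\lambda)(\Sigma+\kappa I)^{-1}$, and \eqref{eq:fp} and \eqref{eq:formula} give
\[
\kappa=\lambda+\frac\kappa n\mathrm{df}_1(\kappa),\qquad\bar L=\frac{L(\bar A)}{1-\mathrm{df}_2(\kappa)/n}.
\]
This is the formula in Theorem~1 of \citet{WGLL}.
\end{remark}

\begin{remark}\label{rem:single}
The rate comes from aggregation. Take the one-coordinate scheme with $x_i\sim\mathcal N(0,I)$ and $n$ proportional to $d$. The risk of target $k$ is $1+\|\hat a_k\|^2$. Given the other columns of the data, $\|\hat a_k\|^2$ is a nonnegative quadratic form in $n$ Gaussian variables. Its standard deviation is thus at least $\sqrt{2/n}$ times its mean, which is of order one. Theorem~\ref{thm:risk} gains the factor $d^{-1/2}$ that independent targets would give, even though all targets share the same data.
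\end{remark}

The training error is described by the same quantities.

\begin{theorem}[Training error]\label{thm:train}
Under the assumptions of Theorem~\ref{thm:risk},
\[
\EE\,\big|\hat L_n(\hat A)-(g_\star-\sJ_\star s_\star)^\top\bar R\big|\le\frac C{\sqrt{nd}} .
\]
\end{theorem}

For the one-coordinate scheme this deterministic value is $(\lambda/\kappa)^2\bar L$.

\subsection{Optimality of the Rate and Dependent Coordinates}

The next result shows that no correction to the formula can improve the order of the error.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $x_i\sim\mathcal N(0,\Sigma)$ and take any scheme. Suppose that, for some $\delta>0$ and all $\lambda'\in[\lambda,\lambda+\delta]$, assumption \eqref{eq:standing} holds at $\lambda'$ and $|\bar L(\lambda')-\bar L(\lambda)|\ge\delta(\lambda'-\lambda)$. Then there is $c=c(C_0,\delta)>0$ such that, whenever $nd\ge1/c$,
\[
\inf_{y\in\RR}\ \PP\Big(|L(\hat A)-y|\ge\frac1{\sqrt{nd}}\Big)\ge c .
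\]
\end{theorem}

The hypothesis asks that the risk have a nonzero slope in $\lambda$. It holds, for example, in the setting of Remark~\ref{rem:single}. There $\bar L=(1-\frac dn(1+\kappa)^{-2})^{-1}$, with $\kappa\le\lambda+d/n$ and $\partial_\lambda\kappa\ge1$.

The formulas also remain valid without independent entries.

\begin{theorem}[Dependent coordinates]\label{thm:dep}
Assume \eqref{eq:standing} and only (Q). For the one-coordinate scheme, the bounds of Theorems~\ref{thm:risk} and~\ref{thm:train} hold unchanged. For every other scheme, they hold with $C/\sqrt n$ on the right.
\end{theorem}

The upper bounds are proved in three steps. Appendix~\ref{app:mean} determines $\EE Q_k$ up to $O(1/n)$. Appendix~\ref{app:avg} shows that the vectors $Q_ke_k$ are nearly orthogonal on average, so that one sample has little influence on $\sum_k(Q_k)_{kk}$. Appendix~\ref{app:main} obtains the errors by differentiating the optimal value of the objective with respect to the penalty. It also contains the proof of Theorem~\ref{thm:lower}.

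\section{Case Studies}

We now apply the formula to specific schemes. The proofs are in Appendix~\ref{app:cases}.

\subsection{Independent Masks and the Interpolation Peak}

Give each sample $K$ independent masks of ratio $p\in(0,1)$, with equal weights. Let $\eta=p/(1-p)$ and $\nu\sim\mathrm{Bin}(K,p)$. Then $N=\eta I$, and the matrix determinant lemma gives
\begin{equation}\label{eq:psiK}
\psi(s)=Kp\log\Big(1+\frac{\eta s_2}{Kp}\Big)+\EE\log\Big(1+\frac{\nu s_1}{Kp+\eta s_2}\Big).
\end{equation}
Since $\|\omega\|^2\le1/p$, Theorem~\ref{thm:risk} applies uniformly from static masking ($K=1$) to dynamic masking ($K\to\infty$). In the latter limit $\psi$ tends to $\log(1+s_1)+\eta s_2$.

\begin{proposition}\label{prop:peak}
Fix $n$, $d$, $\Sigma\succ0$ and a bounded scheme, and let $\bar r=\EE\operatorname{rank}(B_1+B_2)$. As $\lambda\to0^+$, the value $\bar L$ stays bounded if $n\bar r\ne d$ and tends to infinity if $n\bar r=d$.
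\end{proposition}

For independent masks $\bar r=Kp$. The peak is therefore set by the expected number of equations available for each target, although the equations from one sample are dependent.

\subsection{When Does Heavy Masking Help?}

Masking adds the penalty $g_2\Delta$ to $M^{-1}$. If all variances are equal, a larger ridge provides the same penalty with no more estimation noise. Otherwise it is a different kind of regularization.

\begin{proposition}\label{prop:compare}
(a) Suppose $\Delta=I$. For every bounded scheme and every $\lambda>0$, there is $\lambda_0>0$ such that the value $\bar R^0$ of the one-coordinate scheme at $\lambda_0$ satisfies $\bar R^0\le\bar R$.

(b) Let $d=4n$, and let $\Sigma$ be block diagonal with $d/2$ blocks $\left(\begin{smallmatrix}1&0.1\\0.1&0.01\end{smallmatrix}\right)$. The one-coordinate scheme has $\bar L>0.49$ for every $\lambda>0$. Independent masks with $p=3/4$ have $\bar L<0.43$ for a small enough $\lambda$ and all large $K$.
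\end{proposition}

Part (a) covers the AR(1) covariance $\Sigma_{kl}=\rho^{|k-l|}$ studied by \citet{WGLL}. It compares both entries of $\bar R$, so it holds for every test mask ratio.

\section{Conclusion}

Two scalar equations describe the risk of masked ridge regression for any mask ratio and any number of masks. Their accuracy is the inverse square root of the total number of tokens, and this order cannot be improved. The error bounds require a ridge bounded away from zero and masks that are independent across coordinates. Span masks, finite-size bounds in the ridgeless case, and the spectrum of $\hat A$ under general masks are not treated here.

\appendix

\section{Preliminaries}\label{app:prelim}

In Appendices~\ref{app:prelim}--\ref{app:main} we assume \eqref{eq:standing} and (Q), and we say explicitly when (I) is used. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $C_0$. Note that $B_j\succeq0$ and $\Tr B_j\lesssim1$, whatever the value of $K$.

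\subsection{Proof of Lemma~\ref{lem:fp}}

With $H=(I+s\cdot B)^{-1}$, differentiation gives
\begin{equation}\label{eq:gJ}
g_j=\EE\Tr(HB_j),\qquad\sJ_{jj'}=\EE\Tr(HB_jHB_{j'}),\qquad(g-\sJ s)_j=\EE\Tr(H^2B_j).
\end{equation}
All three quantities are nonnegative. Since $\|H\|\le1$, the functions $g,\sJ,M,\sD$ are bounded and Lipschitz in $s$, with constants $O(1)$. The eigenvalues of $M(s)$ are $\asymp1$.

Let $f_j(s)=\Tr(S_jM(s))/n$ and $\tau=\Tr\Sigma/n=\Tr\Delta/n$. Then $f_j\asymp\tau$, and the Jacobian of $f$ is $\sD\sJ\ge0$. For some $\theta=\theta(C_0)<1$,
\begin{equation}\label{eq:contract}
(\sD\sJ s)_j\le(\sD g)_j=f_j(s)-\frac\lambda n\Tr(S_jM^2)\le\theta f_j(s).
\end{equation}
Thus the Jacobian of the map $\log s\mapsto\log f(s)$ is nonnegative with row sums at most $\theta$. This map is a contraction of $(\RR^2,\|\cdot\|_\infty)$, which gives existence and uniqueness of $s_\star$. It also gives
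\[
\|\log s-\log s_\star\|_\infty\le(1-\theta)^{-1}\|\log s-\log f(s)\|_\infty .
\]
Finally, $\sD_\star\sJ_\star s_\star\le\theta s_\star$, and both entries of $s_\star$ are $\asymp\tau$. So the entries of $(\sD_\star\sJ_\star)^r$ are $O(\theta^r)$. This proves the lemma, since any fixed $\lambda>0$ is covered by enlarging $C_0$. We have also shown that
\begin{equation}\label{eq:stable}
\|(I-\sD_\star\sJ_\star)^{-1}\|\lesssim1,\qquad\|s-s_\star\|\lesssim\|s-f(s)\|\quad\text{whenever }s_1\asymp s_2\asymp\tau .
\end{equation}

\subsection{Resolvents with a Complex Penalty}

Write $\re G=(G+G^*)/2$. If $\re G\succeq cI$ with $c>0$, then
\begin{equation}\label{eq:accretive}
\|G^{-1}\|\le1/c,\qquad\re(G^{-1})=G^{-1}(\re G)(G^{-1})^*\succeq c\|G\|^{-2}I .
\end{equation}

Fix a real symmetric $P$ with $\|P\|\le1$, and put $\Gamma=\lambda I+tP$ for $t\in\mathbb C$. The resolvents and deterministic matrices below are holomorphic in $|t|<\lambda$. All estimates are uniform in $|t|\le\lambda/2$.

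Give each sample one more independent pattern, with index $k=0$. Define $V_{i0}$ and $\hat\Sigma_0$ by \eqref{eq:V}, with $D^a_{i0}=\diag(m_{il}(a))_{l\in[d]}$. Let $\Delta_0=\Delta$, and let $\Delta_k=\Delta-\Sigma_{kk}e_ke_k^\top$ for $k\ge1$. For $0\le k\le d$, set
\[
Q_k=(\Gamma+\hat\Sigma_k)^{-1},\qquad s_j=s_j(t)=\tfrac1n\EE\Tr(S_jQ_0),\qquad\Phi_k=g_1\Sigma+g_2\Delta_k,\qquad M_k=(\Gamma+\Phi_k)^{-1}.
\]
Here $g$ is given by \eqref{eq:gJ} at this complex value of $s$. By \eqref{eq:accretive}, $\|Q_k\|\le2/\lambda$, and $s_j$ and $g_j$ are $O(1)$ with nonnegative real parts. Hence $\|M_k\|\lesssim1$ and $|(M_k)_{ll}|\gtrsim1$. The matrices $M_k^{-1}$ and $M_0^{-1}$ differ only in entry $(k,k)$, so
\begin{equation}\label{eq:parallel}
M_ke_k=\frac{(M_k)_{kk}}{(M_0)_{kk}}\,M_0e_k\qquad(k\ge1).
\end{equation}

\paragraph{Removing one sample.}
A prime marks a quantity computed without sample $i$, still with the normalization $1/n$. We drop the index $i$ from $x_i$, $V_{ik}$, $D_{ik}^a$ and $\omega_{ik}$. All bounds are uniform in $i$, and $\av$ denotes the average over $i$.

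The symbols $\EE'$ and $\Var'$ integrate over sample $i$ and its patterns only. The symbol $\EE^k$ is $\EE'$ conditioned on pattern $k$, and $\EE^{kl}$ conditions on patterns $k$ and $l$. The Efron--Stein inequality reads
\[
\Var Y\le n\av\EE\Var'Y\le n\av\EE|Y-Y'|^2 .
\]

Let $\hat H_k=(I+V_k^\top Q_k'V_k/n)^{-1}$ and $H_k=(I+s\cdot B)^{-1}$, with $B$ evaluated at $\omega_k$. Both have norm at most one. The Woodbury identity gives
\begin{equation}\label{eq:woodbury}
Q_kV_k=Q_k'V_k\hat H_k,\qquad Q_k-Q_k'=-\tfrac1nQ_k'V_k\hat H_kV_k^\top Q_k' .
\end{equation}
By \eqref{eq:accretive}, $Q_kV_kV_k^\top Q_k^*/n\preceq\re Q_k$. So $\|Q_kV_k\|\lesssim\sqrt n$, and for every $v$,
\begin{equation}\label{eq:vecdiff}
\|(Q_k-Q_k')v\|\lesssim n^{-1/2}\|V_k^\top Q_k'v\| .
\end{equation}
Since $\|I-H_k\|_F\le\|s\cdot B\|_F\lesssim1$, we also have
\begin{equation}\label{eq:l1}
\sum_{a,b}\big|\omega_k(a)\,\omega_k(b)\,(H_k)_{ab}\big|\lesssim1 .
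\end{equation}
Finally, the patterns of different coordinates are independent and $\EE m(a)=1$. Hence, for matrices $A$ and $G$ that are constant under $\EE^k$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\EE^k\,V_k^\top AV_k&=\Tr(A\Sigma)B_1+\Tr(A\Delta_k)B_2,\\
\EE^k\,V_kGV_k^\top&=\Tr(GB_1)\Sigma+\Tr(GB_2)\Delta_k .
\end{aligned}
\end{equation}
In particular, $\EE'V_kH_kV_k^\top=\Phi_k$.

\subsection{Concentration}

Call a family of random diagonal matrices \emph{admissible} if it is independent of $x$, its entries are bounded by $C_0$, and the groups of entries at the $d$ positions are independent. The family $(D_k^a,D_l^b)_{a,b}$ is admissible under $\EE^{kl}$.

\begin{lemma}\label{lem:quad}
For deterministic complex $A$ and $v$, and $0\le k,l\le d$,
\[
\EE'\|V_l^\top AV_k-\EE^{kl}V_l^\top AV_k\|_F^2\lesssim\|A\|_F^2,\qquad
\|\EE^{kl}V_l^\top AV_k\|_F\lesssim\|A\|_*,\qquad
\EE'\|V_k^\top v\|^4\lesssim\|v\|^4 .
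\]
\end{lemma}

\begin{proof}
Let $(D,\tilde D)$ be admissible. Given these matrices, $x^\top DA\tilde Dx$ has variance $O(\|A\|_F^2)$ by (Q), and mean $\Tr(DA\tilde D\Sigma)=O(\|A\|_*)$. Resampling position $j$ changes this mean by at most a constant times
\begin{equation}\label{eq:influence}
\sum_{j'}(|A_{jj'}|+|A_{j'j}|)\,|\Sigma_{jj'}|\lesssim\|Ae_j\|+\|A^\top e_j\| .
\end{equation}
By Efron--Stein, $\Var(x^\top DA\tilde Dx)\lesssim\|A\|_F^2$. Summing over $a,b$ with the weights $\omega_l(a)^2\omega_k(b)^2$ gives the first two claims. For the third, take $l=k$ and $A=vv^*$, so that $\|V_k^\top AV_k\|_F=\|V_k^\top v\|^2$.
\end{proof}

By \eqref{eq:moments}, the matrix $\Xi_k=\hat H_k^{-1}-H_k^{-1}$ equals $\Xi_k^\circ+\delta_k\cdot B$, where
\[
\Xi_k^\circ=\tfrac1n\big(V_k^\top Q_k'V_k-\EE^kV_k^\top Q_k'V_k\big),\qquad
\delta_k=\tfrac1n\big(\Tr(\Sigma Q_k'),\Tr(\Delta_kQ_k')\big)-s .
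\]
Also $H_k-\hat H_k=H_k\Xi_k\hat H_k$, so $\|H_k-\hat H_k\|\le\min(\|\Xi_k\|_F,2)$.

\begin{lemma}\label{lem:conc}
For deterministic unit vectors $v,w$, the variances of $v^\top Q_kw$ and $v^\top Q_k'w$ are $O(1/n)$. Moreover, $\|\EE\delta_k\|$, $\EE\|\delta_k\|^2$ and $\EE\|\Xi_k\|_F^2$ are $O(1/n)$.
\end{lemma}

\begin{proof}
By \eqref{eq:woodbury} and Lemma~\ref{lem:quad},
\begin{equation}\label{eq:diffs}
\EE|v^\top(Q_k-Q_k')w|^2\lesssim n^{-2},\qquad\EE\|Q_k-Q_k'\|_*^2\lesssim n^{-2}\,\EE\|x\|^4\lesssim(d/n)^2 .
\end{equation}
Efron--Stein then shows that $v^\top Q_kw$ has variance $O(1/n)$, and so does $\Tr(AQ_k)/n$ for $\|A\|\lesssim1$. The same argument with $n-1$ samples applies to $Q_k'$.

For $k\ge1$, delete row and column $k$ from $\Gamma+\hat\Sigma_k$ and from $\Gamma+\hat\Sigma_0$. The two minors have the same law. By the Schur complement formula, each full inverse differs from the zero-padded inverse of its minor by a matrix of rank one. This difference has norm at most $4/\lambda$. Hence $\EE\Tr S_j(Q_k-Q_0)=O(1)$.

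Replacing $Q_k$ by $Q_k'$, or $\Delta$ by $\Delta_k$, also changes the expected trace by $O(1)$. So $\|\EE\delta_k\|\lesssim1/n$, and then $\EE\|\delta_k\|^2\lesssim1/n$. Finally, $\EE\|\Xi_k^\circ\|_F^2\lesssim d/n^2$ by Lemma~\ref{lem:quad}.
\end{proof}

\section{The Mean of the Resolvents}\label{app:mean}

The next lemma is the only place where independence of the entries is needed. Its second part avoids assuming more than four moments. In this appendix $\Cov$ is bilinear, without conjugation. Let $\varphi(y)=\min(y,y^2)$ for $y\ge0$, and note that $\varphi(y+y')\le4\varphi(y)+4\varphi(y')$.

\begin{lemma}\label{lem:indep}
Assume (I).

(a) If $(D_1,\dots,D_4)$ is admissible, $\|A\|\le1$, and $v,w$ are unit vectors, then
\[
\big|\Cov(x^\top D_1vw^\top D_2x,\ x^\top D_3AD_4x)\big|\lesssim1 .
\]

(b) If $v$ depends only on the other samples and their patterns, and $\|v\|\lesssim1$, then
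\[
\EE\,\|V_k^\top v\|^2\varphi(\|\Xi_k\|_F)\lesssim1/n .
\]
\end{lemma}

\begin{proof}
(a) Expanding both quadratic forms gives
\begin{equation}\label{eq:covformula}
\Cov(z^\top Fz,z^\top Gz)=\Tr(FG)+\Tr(FG^\top)+\sum_j(\EE z_j^4-3)F_{jj}G_{jj}.
\end{equation}
This is $O(\|F\|_*\|G\|)$, so the covariance given $D_1,\dots,D_4$ is $O(1)$.

It remains to bound the covariance of the conditional means $Y_1=w^\top D_2\Sigma D_1v$ and $Y_2=\Tr(D_3AD_4\Sigma)$. Let a superscript $(j)$ denote resampling of position $j$. The Doob martingale decomposition gives
\[
|\Cov(Y_1,Y_2)|\le\sum_j\|Y_1-Y_1^{(j)}\|_{L^2}\|Y_2-Y_2^{(j)}\|_{L^2}.
\]
The second factor is $O(1)$ by \eqref{eq:influence}. The first is at most a constant times
\[
|v_j|\,\|(\Sigma D_2w)_j\|_{L^2}+|w_j|\,\|(\Sigma D_1v)_j\|_{L^2}.
\]
The sum of these terms over $j$ is $O(1)$ by Cauchy--Schwarz.

(b) We first consider one quadratic form. Let $G$ and $u$ be deterministic with $\|G\|,\|u\|\lesssim1$. Put $\zeta_j=z_j^2\mathbf 1\{z_j^2>n\}$ and $y_j=z_j^2-\zeta_j-1$, and write
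\[
z^\top Gz-\Tr G=Y(G)+\sum_jG_{jj}\zeta_j,\qquad Y(G)=\sum_{j\ne j'}G_{jj'}z_jz_{j'}+\sum_jG_{jj}y_j .
\]
We claim that
\begin{equation}\label{eq:trunc}
\EE\Big[|u^\top z|^2\sum_j\zeta_j\Big]\lesssim1,\qquad\EE\big[|u^\top z|^2|Y(G)|^2\big]\lesssim n .
\end{equation}
Since $\EE\zeta_j\lesssim1/n$, we have $\EE|u^\top z|^2\zeta_j\lesssim|u_j|^2+1/n$. This proves the first bound.

For the second, Burkholder's inequality gives $\|\sum_jX_j\|_{L^4}^2\lesssim\sum_j\|X_j\|_{L^4}^2$ for martingale differences $X_j$. One application gives $\|u^\top z\|_{L^4}\lesssim1$. Two applications bound the $L^4$ norm of the off-diagonal part of $Y(G)$ by $O(\|G\|_F)=O(\sqrt d)$. So this part contributes $O(d)$.

In the diagonal part, $\sum_j|\EE y_j|\lesssim1$, so we may replace $y_j$ by $\tilde y_j=y_j-\EE y_j$. We have $\EE\tilde y_j^2\lesssim1$, $|\EE z_j\tilde y_j|\lesssim1$ and $\EE z_j^2\tilde y_j^2\lesssim n$. When the product is expanded, every term in which some index appears exactly once vanishes. The remaining terms are $O(n\|u\|^2+d\|u\|^2+\|u\|_1^2)=O(n)$. This proves \eqref{eq:trunc}.

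Now split $\Xi_k=\Xi^{(1)}+\Xi^{(2)}$, where $\Xi^{(1)}$ is the expectation of $\Xi_k$ over $z$ alone. The expectation of $\|V_k^\top v\|^2$ over $z$ is $O(1)$. So $\Xi^{(1)}$ contributes $O(\EE\|\Xi_k\|_F^2)=O(1/n)$.

For $\Xi^{(2)}$, let $G^{ab}=\Sigma^{1/2}D_k^aQ_k'D_k^b\Sigma^{1/2}$ and $u_a=\Sigma^{1/2}D_k^av$. Then $\|V_k^\top v\|^2=\sum_a\omega_k(a)^2|u_a^\top z|^2$. Using $\varphi(y)\le y^2$ for one part and $\varphi(y)\le y$ for the other,
\[
\varphi(\|\Xi^{(2)}\|_F)\lesssim\frac1{n^2}\sum_{a,b}\omega_k(a)^2\omega_k(b)^2|Y(G^{ab})|^2+\frac1n\sum_j\zeta_j .
\]
Apply \eqref{eq:trunc} conditionally on everything except $z$.
\end{proof}

\begin{lemma}\label{lem:mean}
For $0\le k\le d$, $\|\EE Q_k-M_k\|\lesssim n^{-1/2}$. Under (I), $\|\EE Q_k-M_k\|\lesssim1/n$.
\end{lemma}

\begin{proof}
We drop the index $k$. Take expectations in $Q(\Gamma+\hat\Sigma)=I$ and use \eqref{eq:woodbury} and $\EE'VHV^\top=\Phi$. This gives
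\begin{equation}\label{eq:meanid}
\EE Q-M=\av\EE\big[(Q-Q')\Phi+Q'V(H-\hat H)V^\top\big]M .
\end{equation}
Test against unit vectors $v,w$, and put $y=Q'v$ and $\mu=Mw$. The first term is $O(1/n)$ by \eqref{eq:diffs}. The second is the average of $\EE\,y^\top V(H-\hat H)V^\top\mu$. H\"older's inequality with exponents $(4,2,4)$ bounds it by $O(n^{-1/2})$.

Under (I), expand once more:
\[
H-\hat H=H\Xi^\circ H+H(\delta\cdot B)H-H\Xi(H-\hat H).
\]
The last matrix has norm at most $2\varphi(\|\Xi\|_F)$. It contributes $O(1/n)$ by Lemma~\ref{lem:indep}(b), applied to $y$ and to $\mu$.

The middle matrix contributes $\sum_{j=1}^2\EE[\delta_j\,v^\top Q'\Psi_j\mu]$. Here $\delta_j$ is the $j$th entry of $\delta$, and $\Psi_j=\EE'VHB_jHV^\top$ is deterministic and bounded by \eqref{eq:moments}. Each expectation is a product of means plus a covariance. Both are $O(1/n)$ by Lemma~\ref{lem:conc}.

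For the first matrix, put $h_{ab}=\omega(a)\omega(b)H_{ab}$. Then
\[
\EE^k\,y^\top VH\Xi^\circ HV^\top\mu=\frac1n\sum_{a,b,a',b'}h_{ab}h_{b'a'}\Cov\big(x^\top D^ay\mu^\top D^{a'}x,\ x^\top D^bQ'D^{b'}x\big),
\]
with covariances taken under $\EE^k$. This is $O(1/n)$ by Lemma~\ref{lem:indep}(a) and \eqref{eq:l1}.
\end{proof}

\section{Averaging over the Targets}\label{app:avg}

In this appendix $k,l\in[d]$. Write
\[
q_k=Q_ke_k,\qquad r_k=V_k^\top q_k',\qquad\mu_k=M_ke_k,\qquad U=[q_1',\dots,q_d'] .
\]
The columns of $U$ are bounded, so $\|U^*U\|_F^2\lesssim d^2$. The next lemma gains a factor of $d$.

\begin{lemma}[Near orthogonality]\label{lem:overlap}
$\EE\|U^*U\|_F^2\lesssim d$.
\end{lemma}

\begin{proof}
By \eqref{eq:woodbury}, $q_k-q_k'=-Q_k'V_k\hat H_kr_k/n$. Together with \eqref{eq:vecdiff}, this gives
\[
|q_l^*q_k-q_l'^*q_k'|\lesssim\frac1n\Big(\|V_k^\top Q_k'^*q_l'\|\,\|r_k\|+\|V_l^\top Q_l'^*q_k'\|\,\|r_l\|+\|r_l\|\,\|r_k\|\Big).
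\]
The right side has $L^2$ norm $O(1/n)$, so $\Var(q_l^*q_k)\lesssim1/n$. Since $d^2/n\lesssim d$, it suffices to prove
\begin{equation}\label{eq:overlapgoal}
\sum_{k:\,k\ne l}|\EE q_l^*q_k|^2\lesssim1\qquad\text{for each }l .
\end{equation}

The identity $q_k=\mu_k+Q_k(\Phi_k-\hat\Sigma_k)\mu_k$ gives
\[
\EE q_l^*q_k=\EE q_l^*\mu_k+\av\EE\big[q_l^*Q_k\Phi_k\mu_k-q_l^*Q_k'V_k\hat H_kV_k^\top\mu_k\big].
\]
By \eqref{eq:vecdiff}, the first term in the bracket has expectation $\EE q_l'^*Q_k'\Phi_k\mu_k+O(n^{-1/2})$. In the second term, write $q_l=q_l'+(q_l-q_l')$. The part containing $q_l'$ has this same expectation, because replacing $\hat H_k$ by $H_k$ costs $O(n^{-1/2})$ by H\"older's inequality. After the cancellation,
\[
\EE q_l^*q_k=\EE q_l^*\mu_k+\av\EE\big[r_l^*\hat H_l^*\,T\,\hat H_kV_k^\top\mu_k\big]+O(n^{-1/2}),\qquad T=\tfrac1nV_l^\top Q_l'^*Q_k'V_k .
\]

By Lemma~\ref{lem:quad}, $\|\EE^{kl}T\|_F\lesssim1$ and $\EE\|T-\EE^{kl}T\|_F^2\lesssim1/n$. Replace first $T$ by $\EE^{kl}T$, and then $\hat H_l,\hat H_k$ by $H_l,H_k$. Each replacement costs $O(n^{-1/2})$, by H\"older's inequality with exponents $(4,2,4)$. The matrix $G=H_l^*(\EE^{kl}T)H_k$ is constant under $\EE^{kl}$, and
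\[
\EE^{kl}\,r_l^*GV_k^\top\mu_k=\sum_{a,b}\omega_l(a)G_{ab}\omega_k(b)\;q_l'^*\,\EE^{kl}[D_l^a\Sigma D_k^b]\,\mu_k .
\]
The absolute values of the coefficients sum to $O(1)$, because $\|G\|_F\lesssim1$. The bounded matrix $\EE^{kl}[D_l^a\Sigma D_k^b]$ agrees with $\Sigma+N_{ab}\Delta$ outside row $k$ and column $l$. Using \eqref{eq:parallel}, we obtain
\[
|\EE q_l^*q_k|\lesssim n^{-1/2}+\av\EE\Big[|q_l^*M_0e_k|+|q_l'^*\Sigma M_0e_k|+|q_l'^*\Delta M_0e_k|+|q_l'^*e_k|+|e_l^\top M_0e_k|\Big].
\]
Each of the five terms has the form $|y^*e_k|$, where $\|y\|\lesssim1$ and $y$ does not depend on $k$. Squaring, applying Jensen's inequality and summing over $k$ proves \eqref{eq:overlapgoal}.
\end{proof}

\begin{lemma}\label{lem:Y}
Let $c_k$ be deterministic with $|c_k|\lesssim1$. If $Y=\sum_kc_kr_k^\top H_kr_k$ or $Y=\sum_k\|r_k\|^2$, then $\EE\Var'Y\lesssim d$.
\end{lemma}

\begin{proof}
In the first case $Y=x^\top Wx$, where
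\[
W=\sum_k\sum_{a,b}h^k_{ab}\,D_k^aq_k'q_k'^\top D_k^b,\qquad h^k_{ab}=c_k\,\omega_k(a)\omega_k(b)(H_k)_{ab}.
\]
We use only that $h^k$ is a function of pattern $k$ with $\sum_{a,b}|h^k_{ab}|\lesssim1$. The second case has the same form, with $c_kH_k$ replaced by $I$ and one factor $q_k'$ conjugated. The conjugation changes none of the moduli below.

By (Q), $\Var'Y\lesssim\EE'\|W\|_F^2+\Var'\Tr(\Sigma W)$. We bound each term by $O(d+\|U^*U\|_F^2)$, and Lemma~\ref{lem:overlap} then finishes the proof. Let $\rho_j=\sum_k|U_{jk}|^2$. The vector $\rho$ is the diagonal of $UU^*$, so $\|\rho\|\le\|UU^*\|_F=\|U^*U\|_F$.

\emph{The first term.} We have
\[
\|W\|_F^2\le\sum_{k,l}\sum_{a,b,a',b'}|h^k_{ab}|\,|h^l_{a'b'}|\;|q_l'^*D_l^{a'}D_k^aq_k'|\;|q_l'^*D_l^{b'}D_k^bq_k'| .
\]
The terms with $k=l$ total $O(d)$. For $k\ne l$, the quantity $q_l'^*D_l^{a'}D_k^aq_k'$ is a sum of independent terms under $\EE^{kl}$. Its mean is $(1+N_{aa'})q_l'^*q_k'+O(|U_{kl}|+|U_{lk}|)$, and its variance is $O(\sum_j|U_{jk}|^2|U_{jl}|^2)$. By Cauchy--Schwarz,
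\[
\EE'\|W\|_F^2\lesssim d+\|U^*U\|_F^2+\|U\|_F^2+\|\rho\|^2\lesssim d+\|U^*U\|_F^2 .
\]

\emph{The second term.} Resample pattern $j$. The summand $k=j$ of $\Tr(\Sigma W)$ changes by $O(1)$. A summand $k\ne j$ changes by $O(|U_{jk}|\beta_{jk})$, where
\[
\beta_{jk}=\sum_{a,b}|h^k_{ab}|\Big(|(\Sigma D_k^aq_k')_j|+|(\Sigma D_k^bq_k')_j|+|U_{jk}|\Big).
\]
Efron--Stein and Cauchy--Schwarz give $\Var'\Tr(\Sigma W)\lesssim d+\sum_j\rho_j\sum_k\EE'\beta_{jk}^2$.

Under $\EE^k$, the diagonal entries of $D_k^a$ are independent with mean one. Hence
\[
\EE^k|(\Sigma D_k^aq_k')_j|^2\lesssim|(\Sigma U)_{jk}|^2+\sum_l\Sigma_{jl}^2|U_{lk}|^2,
\]
and therefore
\[
\sum_k\EE'\beta_{jk}^2\lesssim(\Sigma UU^*\Sigma)_{jj}+\big((\Sigma\circ\Sigma)\rho\big)_j+\rho_j .
\]
Since $\|\Sigma\circ\Sigma\|\le\|\Sigma\|^2$, the right side has Euclidean norm $O(\|U^*U\|_F)$ as a vector in $j$. Its inner product with $\rho$ is thus $O(\|U^*U\|_F^2)$.
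\end{proof}

\begin{lemma}\label{lem:var}
Assume (I). For deterministic $|c_k|\lesssim1$, we have $\Var\big(\sum_kc_k(Q_k)_{kk}\big)\lesssim d/n$.
\end{lemma}

\begin{proof}
By \eqref{eq:woodbury}, removing a sample changes the sum by $n^{-1}\sum_kc_kr_k^\top\hat H_kr_k$. In view of Efron--Stein and Lemma~\ref{lem:Y}, it suffices to show that $\EE Z^2\lesssim d$ for
\[
Z=\sum_k\|r_k\|^2\,\|\hat H_k-H_k\| .
\]
Let $Y=\sum_k\|r_k\|^2$, so that $\EE'Y\lesssim d$. If $Y>2\EE'Y$, then $Z\le2Y\le4(Y-\EE'Y)$. Otherwise, Cauchy--Schwarz gives
\[
Z^2\le Y\sum_k\|r_k\|^2\|\hat H_k-H_k\|^2\lesssim d\sum_k\|r_k\|^2\varphi(\|\Xi_k\|_F).
\]
By Lemmas~\ref{lem:Y} and~\ref{lem:indep}(b), $\EE Z^2\lesssim d+d^2/n\lesssim d$.
\end{proof}

When there is only one resolvent, condition (Q) is enough.

\begin{lemma}\label{lem:single}
For the one-coordinate scheme and deterministic $\|A\|\lesssim1$, we have $\EE|\Tr A(Q_0-M_0)|\lesssim\sqrt{d/n}$.
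\end{lemma}

\begin{proof}
Here $V_k=x$ and $B_2=0$, and neither $Q_k$ nor $M_k$ depends on $k$. We drop this index and let $\delta$ be the first entry of $\delta_0$. We have
\[
\Tr A(Q-Q')=-\frac\alpha{1+\beta},\qquad\alpha=\tfrac1nx^\top Q'AQ'x,\qquad\beta=\tfrac1nx^\top Q'x .
\]
Since $\re\beta\ge0$, the ratio differs from $\EE'\alpha/(1+\EE'\beta)$ by at most $|\alpha-\EE'\alpha|+|\EE'\alpha|\,|\beta-\EE'\beta|$. By (Q), its conditional variance is $O(d/n^2)$. Thus $\Var\Tr(AQ)\lesssim d/n$. The same holds for $Q'$, so $\EE|\delta|\lesssim1/n$ by Lemma~\ref{lem:conc}.

By \eqref{eq:meanid} and \eqref{eq:diffs},
\[
\Tr A(\EE Q-M)=O(d/n)+\av\EE\big[(H-\hat H)\,x^\top MAQ'x\big].
\]
Split the quadratic form into its $\EE'$-mean and its fluctuation. The fluctuation has $L^2$ norm $O(\sqrt d)$, so it contributes $O(\sqrt{d/n})$. The mean is $O(d)$. It multiplies $\EE'(H-\hat H)$, whose modulus is at most $|\delta|+\EE'|\Xi|^2$. This part contributes $O(d/n)$.
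\end{proof}

\section{The Generalization and Training Errors}\label{app:main}

\subsection{Proof of Theorems~\ref{thm:risk}, \ref{thm:train} and~\ref{thm:dep}}

Let $\epsilon=(nd)^{-1/2}$ if (I) holds or if the scheme is the one-coordinate scheme. Otherwise let $\epsilon=n^{-1/2}$. In all cases $1/n\lesssim\epsilon$, and for bounded deterministic $c_k$,
\begin{equation}\label{eq:inputs}
s_j(t)=\tfrac1n\Tr(S_jM_0)+O(\epsilon),\qquad\EE\Big|\frac1d\sum_kc_k(Q_k-M_k)_{kk}\Big|\lesssim\epsilon .
\end{equation}
Under (I), this follows from Lemmas~\ref{lem:mean} and~\ref{lem:var}. For the one-coordinate scheme, it follows from Lemma~\ref{lem:single}. In the remaining case, it follows from Lemmas~\ref{lem:conc} and~\ref{lem:mean}.

\paragraph{Step 1: the optimal value.}
Define
\[
F(t)=\frac1d\sum_k\frac1{(Q_k)_{kk}},\qquad\bar F(t)=\frac1d\sum_k\frac1{(M_k)_{kk}} .
\]
Write $Q_k^{-1}=G_1+\mathrm iG_2$ with $G_1,G_2$ real symmetric. Then $G_1\succeq\frac\lambda2I$ and $\|G_2\|\le\frac\lambda2$, so
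\[
\re Q_k=(G_1+G_2G_1^{-1}G_2)^{-1}\succeq(\hat\Sigma_k+2\lambda I)^{-1}.
\]
Hence $|(Q_k)_{kk}|^{-1}\le2\lambda+(\hat\Sigma_k)_{kk}\lesssim1+\chi_k^2$, where $\chi_k=n^{-1}\sum_ix_{ik}^2-\Sigma_{kk}$. By (Q), $\EE\chi_k^2\lesssim1/n$.

With $y=(Q_k)_{kk}$ and $y_0=(M_k)_{kk}$,
\[
\frac1y-\frac1{y_0}=-\frac{y-y_0}{y_0^2}+\frac{(y-y_0)^2}{y_0^2\,y}.
\]
Since $|y-y_0|\lesssim1$, the last term is $O(|y-y_0|^2+\chi_k^2)$. Its expected modulus is $O(1/n)$ by Lemmas~\ref{lem:conc} and~\ref{lem:mean}. Taking $c_k=y_0^{-2}$ in \eqref{eq:inputs} gives $\EE|F(t)-\bar F(t)|\lesssim\epsilon$ for $|t|\le\lambda/2$. Cauchy's integral formula on the circle $|t|=\lambda/2$ then gives
\begin{equation}\label{eq:cauchy}
\EE|F(0)-\bar F(0)|+\EE|\partial_tF(0)-\partial_t\bar F(0)|\lesssim\epsilon .
\end{equation}

\paragraph{Step 2: the parameters at $t=0$.}
By operator convexity of the inverse, $(\lambda I+\EE\hat\Sigma_0)^{-1}\preceq\EE Q_0\preceq\lambda^{-1}I$. By \eqref{eq:moments}, $\|\EE\hat\Sigma_0\|\lesssim1$, so $s_j(0)\asymp\tau$. Now \eqref{eq:inputs} and \eqref{eq:stable} give $s(0)=s_\star+O(\epsilon)$.

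Let a dot denote the $t$-derivative at $0$. Cauchy's estimate shows that $\dot s=O(1)$, and it allows us to differentiate the first relation in \eqref{eq:inputs} with an error $O(\epsilon)$. Put $\gamma(P)_j=\Tr(S_jM_\star PM_\star)/n$. Then
\[
\dot s=-\gamma(P)-\sD_\star\dot g+O(\epsilon),\qquad\dot g=-\sJ_\star\dot s+O(\epsilon).
\]
By \eqref{eq:stable}, $\dot g=\sJ_\star(I-\sD_\star\sJ_\star)^{-1}\gamma(P)+O(\epsilon)$. The matrix $\sJ_\star(I-\sD_\star\sJ_\star)^{-1}$ is symmetric, so
\[
\dot g^\top R(\bar A)=\gamma(P)^\top\sJ_\star\bar R+O(\epsilon).
\]

\paragraph{Step 3: the generalization error.}
Let $\ell_P(A)=d^{-1}\Tr((I-A)^\top P(I-A))$. By \eqref{eq:explicit}, $\partial_tF(0)=\ell_P(\hat A)$. At $t=0$, \eqref{eq:parallel} and Step~2 show that $u_k=M_ke_k/(M_k)_{kk}$ is within $O(\epsilon)$ of $(I-\bar A)e_k$. Therefore
\[
\partial_t\bar F(0)=\frac1d\sum_ku_k^\top(P+\dot g_1\Sigma+\dot g_2\Delta_k)u_k=\ell_P(\bar A)+\dot g^\top R(\bar A)+O(\epsilon).
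\]
By \eqref{eq:cauchy} and linearity in $P$, for every real symmetric $P$,
\begin{equation}\label{eq:general}
\EE\big|\ell_P(\hat A)-\ell_P(\bar A)-\gamma(P)^\top\sJ_\star\bar R\big|\lesssim\epsilon\|P\| .
\end{equation}
On matrices with zero diagonal, $\ell_\Sigma=R_1$ and $\ell_\Delta=R_2+\Tr\Delta/d$. Also, $\gamma(S_j)^\top$ is row $j$ of $\sD_\star$. So $R(\hat A)$ is within $O(\epsilon)$ in $L^1$ of $R(\bar A)+\sD_\star\sJ_\star\bar R=\bar R$.

\paragraph{Step 4: the training error.}
We have $\hat L_n(\hat A)=F(0)-\lambda\ell_I(\hat A)$ and
\[
\bar F(0)=\frac1d\sum_ku_k^\top M_k^{-1}u_k=\lambda\ell_I(\bar A)+g_\star^\top R(\bar A)+O(\epsilon).
\]
The equality in \eqref{eq:contract} gives $\lambda\gamma(I)=s_\star-\sD_\star g_\star$. By \eqref{eq:cauchy} and \eqref{eq:general}, $\hat L_n(\hat A)$ is within $O(\epsilon)$ in $L^1$ of
\[
g_\star^\top(I-\sD_\star\sJ_\star)\bar R-(s_\star-\sD_\star g_\star)^\top\sJ_\star\bar R=(g_\star-\sJ_\star s_\star)^\top\bar R .
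\]
This proves the three theorems. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\epsilon=(nd)^{-1/2}$ and fix $y\in\RR$. By Theorem~\ref{thm:risk} and Markov's inequality, there is $C_1=C_1(C_0)$ such that
\[
\PP\big(|L(\hat A_{\lambda'})-\bar L(\lambda')|\le C_1\epsilon\big)\ge\tfrac12\qquad\text{for each }\lambda'\in[\lambda,\lambda+\delta].
\]
If $|y-\bar L(\lambda)|\ge(C_1+1)\epsilon$, the claim follows. Otherwise put $h=2(C_1+1)/(\delta\lambda)$ and $\lambda'=\lambda(1+h\epsilon)$. For large $nd$ we have $\lambda'\le\lambda+\delta$ and $h^2\epsilon^2\le1/2$. The slope hypothesis then gives $|y-\bar L(\lambda')|\ge(C_1+1)\epsilon$.

Replacing $\lambda$ by $\lambda'$ has the same effect on the estimator as multiplying the training data by $\sigma=(1+h\epsilon)^{-1/2}$. Let $\tilde\PP$ be the law under which the $nd$ entries $z_{ik}$ are $\mathcal N(0,\sigma^2)$, with the patterns and the function $L$ unchanged. The event $\mathcal E=\{|L(\hat A_\lambda)-y|\ge\epsilon\}$ then satisfies $\tilde\PP(\mathcal E)\ge1/2$. A Gaussian integral gives
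\[
\EE\Big(\frac{d\tilde\PP}{d\PP}\Big)^2=\big(1-(1-\sigma^2)^2\big)^{-nd/2}\le(1-h^2\epsilon^2)^{-nd/2}\le e^{h^2}.
\]
By Cauchy--Schwarz, $\PP(\mathcal E)\ge e^{-h^2}/4$. \qed

\section{Proofs for the Case Studies}\label{app:cases}

All quantities in this appendix are evaluated at $s_\star$, and we drop the star.

\subsection{The Interpolation Peak -- Proof of Proposition~\ref{prop:peak}}

Here constants may depend on everything except $\lambda$. Since $\Sigma\succ0$, the condition number of $M$ is bounded. Hence $s_1\asymp s_2\asymp\|M\|$, and $R(\bar A)$ is bounded.

Let $\Pi$ project onto the range of $B_1+B_2$, and put $h=\EE\Tr(H\Pi)$. Then $h\gtrsim1$ when $s$ is bounded, and $h\to0$ when $s\to\infty$ by dominated convergence. Computing $s^\top g$ from \eqref{eq:gJ} and from \eqref{eq:fp} gives
\[
s^\top g=\bar r-h=\frac dn-\frac\lambda n\Tr M .
\]

If $n\bar r>d$, then $h\ge\bar r-d/n$, so $s$ is bounded and $H\succeq cI$. By \eqref{eq:gJ}, $\sJ s\le(1-c)g$. If $n\bar r<d$, then $\lambda M\succeq cI$, and \eqref{eq:contract} gives $\sD g\le(1-c)s$. In both cases $\sD\sJ s\le(1-c)s$. The Neumann series then shows that $\bar R$ is bounded.

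Suppose $n\bar r=d$. Then $h=\lambda\Tr M/n\asymp\lambda s_1$, so $s$ cannot stay bounded along any sequence $\lambda\to0$. Thus $s\to\infty$, $h\to0$ and $\lambda\|M\|\to0$.

Put $y=g-\sJ\sD g$, which is nonnegative because $\sD g\le s$ and $\sJ s\le g$. We have $\sD g\ge(1-\lambda\|M\|)s$ and $s^\top(g-\sJ s)=\EE\Tr(H-H^2)\le h$. Therefore
\[
y^\top s\le h+\lambda\|M\|\bar r\to0 .
\]
On the other hand, $y^\top\bar R=g^\top R(\bar A)\ge g_1\lambda_{\min}(\Sigma)$, and $g_1=\EE\,\omega^\top H\omega\gtrsim1/s_1$. Since $y^\top\bar R\lesssim(y^\top s)\|\bar R\|/s_1$, it follows that $\|\bar R\|\to\infty$. Finally, the two rows of $\sD$ are comparable, so
\[
\bar R_1\ge(\sD\sJ\bar R)_1\gtrsim(\sD\sJ\bar R)_2=\bar R_2-R_2(\bar A).
\]
Hence $\bar R_1\to\infty$. \qed

\subsection{Comparison of Schemes -- Proof of Proposition~\ref{prop:compare}}

(a) Let $\kappa=(\lambda+g_2)/g_1$, so that $M=g_1^{-1}(\Sigma+\kappa I)^{-1}$. Since $H\preceq(I+s_1\omega\omega^\top)^{-1}$,
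\[
\mathrm{df}_1(\kappa)/n=g_1s_1=\EE\,s_1\omega^\top H\omega<1 .
\]
Thus $\lambda_0=\kappa(1-\mathrm{df}_1(\kappa)/n)$ is positive. By Remark~\ref{rem:recover}, the one-coordinate scheme at $\lambda_0$ has the same $\kappa$ and the same $\bar A$. Its matrix $\sD^0\sJ^0$ equals $\sD\diag(g_1^2,0)$.

By Jensen's inequality, $\sJ_{11}=\EE(\omega^\top H\omega)^2\ge g_1^2$. All entries of $\sD$ and $\sJ$ are nonnegative, so $0\le\sD^0\sJ^0\le\sD\sJ$. Comparing the two Neumann series gives $\bar R^0\le\bar R$.

(b) For the one-coordinate scheme, the constraint $\mathrm{df}_1(\kappa)<n$ reads $2.02/(1.01+\kappa)<1$. So $\kappa>1.01$. The coordinates of variance one alone contribute $\frac12(\kappa/(\kappa+0.01))^2>0.49$ to $L(\bar A)$, and $\bar L\ge L(\bar A)$.

For independent masks with $p=3/4$, first let $K\to\infty$ at fixed $\lambda$. By \eqref{eq:psiK}, $\psi$ converges to $\log(1+s_1)+3s_2$, locally uniformly together with two derivatives. The solutions $s$ stay bounded, so every limit point solves \eqref{eq:fp} with
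\[
M=(\lambda I+g_1\Sigma+3\Delta)^{-1},\qquad g_1=(1+s_1)^{-1},\qquad\sJ=\diag(g_1^2,0).
\]
Now let $\lambda\to0$. Since $M\preceq(3\Delta)^{-1}$, these solutions stay bounded, and every limit point solves the same equations with $\lambda=0$.

Put $\kappa=3/g_1$. The matrix $\Delta^{-1/2}\Sigma\Delta^{-1/2}$ has $2n$ eigenvalues equal to $2$, and its other eigenvalues vanish. The relation $1-g_1=g_1s_1$ becomes
\[
1-\frac3\kappa=\frac4{2+\kappa},
\]
whose only positive root is $\kappa=6$. Then $L(\bar A)=\frac{1.01}2(6/7)^2$ and $g_1^2\sD_{11}=2(2/8)^2=1/8$. The iterated limit of $\bar L$ is therefore
\[
\frac{1.01}2\cdot\frac{36}{49}\cdot\frac87<0.425,
\]
which proves the claim. \qed

\end{document}
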